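\documentclass{article}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\ord}{ord}
\def\sE{{\mathsf E}}
\def\sH{{\mathsf H}}
\def\sW{{\mathsf W}}
\def\sX{{\mathsf X}}
\def\sY{{\mathsf Y}}
\def\PP{{\mathbb P}}
\def\deq{\triangleq}

\begin{document}

\title{Minimum Source Resolution for Optimal Feedback Communication\\ over a Class of Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how finely a continuous source must be quantized if a feedback encoder that sees only the quantizer output is to attain mutual information exactly $nC$ in $n$ uses of a channel of capacity $C$. For the $k$-ary symmetric channel with correct-symbol probability $q>1/k$, the answer without feedback is $k^n$ levels. We show that with feedback it is $k^nq^{n-1}$, up to a relative error exponentially small in $n$. With $kq$ replaced by the largest likelihood ratio of the channel, the formula holds for a class that also contains the $k$-ary erasure channels and all discrete binary-input output-symmetric channels of positive capacity.
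For the binary symmetric channel, we then require the encoder also to minimize the MMSE greedily at each step, which forces posterior matching. For every rational or transcendental crossover probability in $(0,1/2)$, this multiplies the number of levels by an exponentially growing factor. At each member of an infinite sequence of algebraic crossover probabilities, starting with $(3-\sqrt5)/4$, the factor stays bounded.
\end{abstract}

\section{Introduction}
The posterior matching scheme of Shayevitz and Feder \cite{pm}, which generalizes that of Horstein \cite{horstein}, conveys exactly $nC$ units of information about a continuous source in $n$ uses of a channel of capacity $C$. Xu \cite{xu} recently described all feedback encoders with this property over input-identifiable channels. He also showed that, for $k$-ary symmetric and erasure channels, posterior matching is essentially the only one among them that minimizes the MMSE at each step. Both results take the source to be continuous, so that every posterior can be cut into parts of exactly the right probabilities. In $n$ steps, however, an encoder can distinguish only finitely many classes of source values. This work asks how many it has to distinguish, a number we call its resolution.

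For information maximization alone, we find the minimum resolution, including its leading constant, for a class of channels with uniform capacity-achieving input and equal peak likelihood ratios. For the $k$-ary symmetric channel with correct-symbol probability $q>1/k$, it is
\begin{align}
(1+O(e^{-c_0n}))\,k^nq^{n-1}\quad\text{for some }c_0>0 . \label{eq:headline}
\end{align}
Without feedback it is $k^n$. Feedback therefore shrinks the quantizer by a factor asymptotically equal to the probability that $n-1$ symbols all arrive correctly. The lower bound is elementary. The difficulty lies in the upper bound, because the probabilities of the levels are fixed in advance and must satisfy $k^n$ linear equations exactly, exponentially more equations than there are levels.

For information maximization-distortion minimization over the binary symmetric channel (BSC) with crossover probability $p\in(0,1/2)$, the answer depends on the arithmetic of $p$. If $p$ is rational or transcendental, the resolution grows at a strictly larger exponential rate than \eqref{eq:headline}. If $2p(2-2p)^m=1$ for an integer $m\ge2$, it is within a constant factor of \eqref{eq:headline}. These exceptional values are the ones at which the repetition strategies of Schalkwijk \cite{schalkwijk} achieve capacity.

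The closest earlier work is on channel resolvability. For our channels, information maximization means that the outputs are exactly i.i.d.\ with the capacity-achieving distribution. Approximately i.i.d.\ outputs need rate $C$ \cite{hv,hayashi}. Bastani Parizi and Telatar \cite{bpt} showed that feedback does not lower this rate, and gave a variable-length feedback scheme for the BSC with exponentially small divergence. Without feedback, the growth rate $\log (kq)$ of \eqref{eq:headline} is known as the threshold for a vanishing R\'enyi divergence of order $\infty$ \cite{yutan,pb,yu}, but zero divergence needs all $k^n$ input words. For exact optimality with feedback, cardinality bounds on the number of code trees \cite{kramer} also give $k^n$. Our result shows that at a fixed blocklength, feedback and unequal level probabilities make the divergence zero at the threshold rate itself. The combinatorial tools we borrow are credited where they are used.

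\section{Problem statements}
We use the model of \cite{xu}. The source $W$ takes values in $\sW\subset\R$ and has a continuous CDF $F_W$. The channel $P_{Y|X}$ is discrete and memoryless, with input alphabet $\sX=\{1,\ldots,k\}$, $k\ge2$, output alphabet $\sY=\{1,\ldots,l\}$ and capacity $C$. An encoder is a sequence of measurable functions $\varphi_t:\sW\times\sY^{t-1}\to\sX$, $t=1,\ldots,n$, and it sends $X_t=\varphi_t(W,Y^{t-1})$.

\begin{definition}
The resolution of an encoder is the least number of levels of a quantizer $V=g(W)$ such that $\varphi_t(W,y^{t-1})$ is almost surely a function of $V$ for every $t$ and every history $y^{t-1}$.
\end{definition}

We consider two problems.
\begin{itemize}[leftmargin=*]
\item Minimum resolution for information maximization

Find the least resolution $M_n$ of an encoder with $I(W;Y^n)=nC$. Since $F_W$ is continuous, $V$ can be given any distribution, even with intervals as the quantizer cells. Thus $M_n$ depends only on the channel and $n$. It is also the smallest alphabet size of a discrete source about which $nC$ units of information can be conveyed.

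\item Minimum resolution for information maximization-distortion minimization

Suppose $\E[W^2]<\infty$. Find the least resolution $\widetilde M_n$ of an encoder with $I(W;Y^n)=nC$ that is greedy in the sense of \cite{xu}: for every $t$, given the earlier encoding functions, $\varphi_t$ minimizes $\E[(W-\E[W|Y^t])^2]$ among the choices compatible with $I(W;Y^n)=nC$.
\end{itemize}
Constants in asymptotic notation depend only on the channel.

\section{Minimum resolution for information maximization}
Let $P_Y^*$ be the capacity-achieving output distribution. It is positive once unreachable outputs are deleted. Define
\begin{align}
L(x,y)\deq\frac{P_{Y|X}(y|x)}{P_Y^*(y)},\qquad \Lambda\deq\max_{x,y}L(x,y).
\end{align}
Throughout this section, the channel satisfies three conditions:
\begin{enumerate}[label=(C\arabic*)]
\item it is input-identifiable, i.e.\ the distributions $P_{Y|X=x}$ are linearly independent;
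\item the uniform input distribution achieves capacity;
\item the equation $L(x,y)=\Lambda$ has at least one solution $y$ for each $x$, and at most one solution $x$ for each $y$.
\end{enumerate}
Then $\sum_xL(x,y)=k$ for all $y$, and $1<\Lambda\le k$. The conditions hold for the $k$-ary symmetric channel with $q>1/k$, where $\Lambda=kq$, and for the $k$-ary erasure channel with erasure probability below one, where $\Lambda=k$. They also hold for every binary-input output-symmetric channel with $C>0$, since there $L(1,y)+L(2,y)=2<2\Lambda$.

We write $\varphi_t(v,y^{t-1})$ for the letter sent by level $v$. The \emph{weight} of $v$ after the history $y^t$ is
\begin{align}
P_V(v)\prod_{s=1}^tL(\varphi_s(v,y^{s-1}),y_s)=\frac{\PP[V=v,Y^t=y^t]}{\prod_{s=1}^tP_Y^*(y_s)} . \label{eq:weight}
\end{align}
The weight of a set of levels is the sum of their weights. The \emph{load} of a letter $x$ at step $t$ is the weight, after $y^{t-1}$, of the levels that send $x$. Step $t$ is \emph{balanced} if every load equals $1/k$ for every $y^{t-1}$. After a balanced step, the total weight is $\frac1k\sum_xL(x,y_t)=1$. The first lemma restates the criterion of \cite[Theorems 1 and 2]{xu} in these terms.

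\begin{lemma}\label{lm:balance}
The following are equivalent: $I(W;Y^n)=nC$; the outputs are i.i.d.\ with distribution $P_Y^*$; all $n$ steps are balanced.
\end{lemma}
\begin{proof}
The capacity-achieving input has full support, so $D(P_{Y|X=x}\|P_Y^*)=C$ for all $x$. Hence
\begin{align}
I(W;Y^n)+D(P_{Y^n}\|(P_Y^*)^{\otimes n})=\sum_{t=1}^n\E[\log L(X_t,Y_t)]=nC ,
\end{align}
which gives the first equivalence. If the outputs are i.i.d.\ $P_Y^*$, the loads form the conditional distribution of $X_t$ given $y^{t-1}$. This distribution induces $P_Y^*$, so it is uniform by (C1). Conversely, if all steps are balanced, the weights \eqref{eq:weight} sum to one after every $y^n$, which means that the outputs are i.i.d.\ $P_Y^*$.
\end{proof}

\subsection{Sufficiency}
Sending $n$ independent uniform digits shows that $M_n\le k^n$, which is all we need when $\Lambda=k$. For the construction we therefore assume $\Lambda<k$, and we take $n$ sufficiently large.

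The quantizer has two kinds of levels. Nearly all are equiprobable \emph{ordinary} levels, which balance each step up to an exponentially small error. The others form \emph{banks}, each of which removes the error at one step. The distribution inside a bank has no effect before that step, so it can be designed after all the errors that the bank may have to remove are known.

We first fix the parameters. Let
\begin{align}
\kappa\deq\log_k\Lambda,\qquad \theta\deq\max_{x,y:\,L(x,y)<\Lambda}\frac{L(x,y)}{\Lambda},\qquad \lambda\deq\max_y\frac1k\sum_xL(x,y)^2 .
\end{align}
Each vector $L(\cdot,y)$ sums to $k>\Lambda$ and contains $\Lambda$ at most once, so it has an entry strictly between $0$ and $\Lambda$. Thus $\kappa,\theta\in(0,1)$ and $1\le\lambda<\Lambda$. Put
\begin{align}
n_0\deq\Big\lfloor\frac{\kappa n}2\Big\rfloor,\quad n_1\deq\lceil\kappa n\rceil+2,\quad n_2\deq\Big\lceil\frac{(1+\kappa)n}2\Big\rceil,\quad r\deq\lceil\epsilon n\rceil,\quad B\deq\sum_{j\le2r}\binom njk^j .
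\end{align}
The exponential growth rate of $B$ tends to zero with $\epsilon$. We can therefore fix $\epsilon>0$ so that, for large $n$,
\begin{align}
B^2<k^{n_2-n_1},\qquad B\max\{k^3(\Lambda/k)^{n_0},\Lambda^{n_2-n}\}\le\frac1{2k}. \label{eq:eps}
\end{align}
Next fix $c>0$ with $e^{-3c}\ge\theta^\epsilon$ and $e^{-c}\Lambda>\max\{\lambda,\sqrt\Lambda\}$, and put
\begin{align}
\xi\deq e^{-cn},\qquad \zeta\deq2k^2n^2\xi,\qquad \omega\deq\xi\Lambda^{-n}.
\end{align}
Let $M$ be the least multiple of $k^{n_0}$ with $\Lambda^{n-1}/M\le1/k-\zeta$, and let $N$ be the largest power of $k$ not exceeding $\xi\Lambda^n$. For large $n$,
\begin{align}
\zeta\le\frac1{2k},\qquad \Lambda^n\le M\le k^{n_1}\le k^3\Lambda^n,\qquad k^{n_0}\le N,\qquad \frac{\xi^2}k\le N\omega\le\xi^2 . \label{eq:sizes}
\end{align}

There is one bank for each $t=n_0+1,\ldots,n$. It consists of $N$ \emph{packets}, where a packet is a set of levels of total probability $\omega$. The ordinary levels $i=0,\ldots,M-1$ share the remaining probability equally, each receiving $\omega_0\in(0,1/M]$.

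A level suffers a \emph{miss} when it sends $x$ and the output $y$ has $L(x,y)<\Lambda$. An ordinary level is \emph{heavy} while it has suffered fewer than $r$ misses, and \emph{light} afterwards. Each ordinary level $i$ has a codeword $\boldsymbol u(i)\in\sX^{n_2}$. While heavy, it sends the $t$th letter of $\boldsymbol u(i)$ at step $t\le n_2$, and the letter $1$ at later steps.

\begin{lemma}\label{lm:ordinary}
The codewords can be chosen so that the first $n_1$ letters of $\boldsymbol u(i)$ represent the base-$k$ digits of $i$, least significant first, and the following holds whatever the light levels send. After any history of length $s$ with $n_0\le s\le n-1$, the heavy levels have total weight at most $1/k-\zeta$, and each light level has weight at most $\xi^3$.
\end{lemma}
\begin{proof}
Choose the last $n_2-n_1$ letters of the codewords one codeword at a time, as in Gilbert's argument. At most $B$ earlier codewords are within Hamming distance $2r$ of the current one on the first $n_1$ letters. For each of them, exclude the at most $B$ suffixes within distance $2r$ of its suffix. By \eqref{eq:eps}, some suffix remains. The resulting code has minimum distance greater than $2r$.

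Let $n_0\le s\le n_2$. A heavy level has followed its codeword throughout. By (C3), at most $B$ words in $\sX^s$ have fewer than $r$ misses against $y^s$. Each is a prefix of at most $\max\{k^{n_1-s},1\}$ codewords, and each ordinary level has weight at most $\Lambda^s/M$. By \eqref{eq:eps} and \eqref{eq:sizes}, the heavy levels have total weight at most
\begin{align}
B\max\{k^3(\Lambda/k)^s,\Lambda^{s-n}\}\le\frac1{2k}\le\frac1k-\zeta .
\end{align}
Now let $s\ge n_2$. By (C3), the codewords of two heavy levels would agree wherever neither missed, and so would be at distance less than $2r$. Thus at most one level is heavy, and its weight is at most $\Lambda^{n-1}/M\le1/k-\zeta$.

Finally, a light level has weight at most $\theta^r\Lambda^s/M\le\theta^{\epsilon n}\le\xi^3$.
\end{proof}

At each step, the packets of a bank are sorted by decreasing weight and dealt cyclically to the letters $1,\ldots,k,1,\ldots$, and all levels in a packet send the letter dealt to it. The only exception is bank $t$ at step $t$, whose inputs are specified later. Dealing in this way, and comparing the result with a random walk, is a device from liar games \cite{sw,ce}. Let $T\deq(n+1)^{kl}$, which bounds the number of distinct products of at most $n$ entries of $L$.

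\begin{lemma}\label{lm:banks}
Whatever each bank sends at its exceptional step, the total weight of all banks is at most $\zeta$ after every history. Moreover, after every history $y^{t-1}$, bank $t$ contains $2^b$ packets of equal weight, for some integer $b\ge1$, whose total weight $\gamma$ satisfies
\begin{align}
\gamma\ge\frac{\xi^2}{8kT}. \label{eq:gamma}
\end{align}
\end{lemma}
\begin{proof}
No packet ever has weight above $\omega\Lambda^n=\xi$. When a bank of weight $G$ is dealt cyclically in sorted order, its contributions to the $k$ loads differ by at most $\xi$. Its next weight is therefore at most $(G/k+\xi)\sum_xL(x,y)=G+k\xi$. The exceptional step multiplies the weight by at most $k$, and the initial weight is at most $\xi$. Each bank thus has weight at most $k(\xi+nk\xi)\le\zeta/n$, which proves the first claim.

For the second, let $s\le t-1$ and $\mu>0$. Let $N_s(\mu)$ be the number of packets of bank $t$ that have weight $\omega\mu$ after $y^s$. Let $\nu_s(\mu)$ be the probability that $\prod_{i\le s}L(U_i,y_i)=\mu$ for independent uniform $U_i\in\sX$. Packets of equal weight are consecutive in the sorted order, so each letter receives a $1/k$ share of them, up to an error of at most one packet. Hence
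\begin{align}
\Big|N_s(\mu)-\frac1k\sum_{x:\,L(x,y_s)>0}N_{s-1}\Big(\frac{\mu}{L(x,y_s)}\Big)\Big|\le k .
\end{align}
The function $N\nu_s$ obeys the same recursion without error and has the same initial value. By induction,
\begin{align}
|N_s(\mu)-N\nu_s(\mu)|\le ks . \label{eq:walk}
\end{align}

Take $s=t-1$. We have $\sum_\mu\mu\nu_s(\mu)=1$ and $\sum_\mu\mu^2\nu_s(\mu)\le\lambda^n$. By Markov's inequality, the values $\mu\le2\lambda^n$ contribute at least $1/2$ to the first sum, so one of them has $\mu\nu_s(\mu)\ge1/(2T)$. For this value and large $n$,
\begin{align}
N\nu_s(\mu)\ge\frac{N}{4T\lambda^n}\ge2kn ,
\end{align}
because $e^{-c}\Lambda>\lambda$. By \eqref{eq:walk}, $N_s(\mu)\ge N\nu_s(\mu)/2\ge2$. Let $2^b$ be the largest power of two not exceeding $N_s(\mu)$. Then $\gamma=2^b\omega\mu\ge N\omega/(8T)$, and \eqref{eq:gamma} follows from \eqref{eq:sizes}.
\end{proof}

A bank must be able to cancel a different error for each of exponentially many histories. The next lemma will show that polynomially many numbers, none larger than the largest error, generate all these errors. It is the standard argument with maximal dissociated sets from additive combinatorics \cite{taovu}.

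\begin{lemma}\label{lm:basis}
Let $z_1,\ldots,z_d\in\R$, and let every element of a set $\sE$ be a sum of at most $H$ terms from $\{\pm z_1,\ldots,\pm z_d\}$, with repetition allowed. If $2^J>(2JH+1)^d$, there exist $\delta_1,\ldots,\delta_J\in\sE\cup\{0\}$ such that every element of $\sE$ equals $\sum_j\sigma_j\delta_j$ for some $\sigma_j\in\{-1,0,1\}$.
\end{lemma}
\begin{proof}
Let $\sE'$ be a maximal subset of $\sE$ whose subset sums are all distinct. A sum of at most $J$ elements of $\sE$ is an integer combination of the $z_i$ with coefficients bounded by $JH$, so there are fewer than $2^J$ such sums. Hence $|\sE'|<J$. If $e\in\sE\setminus\sE'$, two different subsets of $\sE'\cup\{e\}$ have the same sum, and exactly one of them contains $e$. Solving for $e$ gives the required representation. List the elements of $\sE'$ and pad the list with zeros.
\end{proof}

Lemmas~\ref{lm:balance}--\ref{lm:basis} lead to the upper bound.

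\begin{theorem}\label{th:suff}
For every channel satisfying (C1)--(C3), there is $c_0>0$ such that
\begin{align}
M_n\le(1+O(e^{-c_0n}))\,k\Lambda^{n-1}.
\end{align}
\end{theorem}
\begin{proof}
As noted above, we may assume $\Lambda<k$. Let $J\deq n^{2kl+13}$ and $K\deq2(k-1)J$. Each packet of bank $t$ consists of $K$ levels, labeled $(x,j,\pm)$ for $x=2,\ldots,k$ and $j=1,\ldots,J$, with probabilities
\begin{align}
\frac{\omega}{K}(1\pm\delta_{t,j}).
\end{align}
The offsets $\delta_{t,j}\in(-1,1)$ remain to be chosen. The total number of levels is at most
\begin{align}
M+nNK\le\frac{k\Lambda^{n-1}}{1-k\zeta}+\Lambda^{n/2}+nK\xi\Lambda^n=(1+O(e^{-cn/2}))\,k\Lambda^{n-1}. \label{eq:count}
\end{align}
By Lemma~\ref{lm:balance}, it remains to balance every step.

\emph{Steps $t\le n_0$.} All ordinary levels, heavy or light, follow their codewords. The weight of such a level depends only on its first $t-1$ digits, and $k^t$ divides $M$, so these levels contribute equally to all loads. In each bank, the number of packets of any given weight before step $t$ is a multiple of $N/k^{t-1}$, by induction on $t$. This is a multiple of $k$, so the banks also contribute equally to all loads. The total weight is one, and the step is balanced.

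\emph{Provisional loads for $t>n_0$.} Suppose that the earlier steps are balanced and that the offsets of the banks $s<t$ have been chosen. Each packet of a bank $s\ge t$ has so far moved as a unit, so its weight does not depend on its offsets. Fix $y^{t-1}$.

Select the $2^b$ packets of bank $t$ given by Lemma~\ref{lm:banks}. In each selected packet, one level of the pair $(x,j,\pm)$ will send $x$ and the other will send $1$. For now, count the selected packets as contributing $\gamma J/K$ to the load of each $x\ge2$ and $\gamma/2$ to the load of $1$. The other packets of bank $t$ send $1$. The other banks and the heavy levels follow their rules. By Lemmas~\ref{lm:ordinary} and~\ref{lm:banks}, no load yet exceeds $1/k$.

Assign the light levels one at a time, each to a letter whose current load is smallest. The total weight is one, so the smallest load never exceeds $1/k$. The resulting provisional loads $\ell_x$ are thus at most $1/k+\xi^3$ and sum to one, which gives $|\ell_x-1/k|\le k\xi^3$. For $x\ge2$, define
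\begin{align}
e_x(y^{t-1})\deq\frac K\gamma\Big(\frac1k-\ell_x\Big). \label{eq:error}
\end{align}
By \eqref{eq:gamma}, $|e_x(y^{t-1})|\le8k^2TK\xi<1$ for large $n$. Let $\sE_t$ be the set of these numbers over all $x\ge2$ and all $y^{t-1}$. It depends only on offsets that have already been chosen.

\emph{Choice of the offsets.} Form a list of at most $kl+5$ numbers, consisting of the positive entries of $L$ together with $2$, $k$, $K$, $\omega$ and $\omega_0$. A \emph{monomial of degree at most $D$} is a product of integer powers of these numbers with all exponents in $[-D,D]$. We claim that every element of $\sE_t$ is a sum of at most $H_t\deq(4k^n)^t$ signed monomials of degree at most $2knt$. Each $\delta_{s,j}$ will be taken from $\sE_s\cup\{0\}$, so by induction the earlier offsets satisfy these bounds with $t-1$ in place of $t$.

By \eqref{eq:error},
\begin{align}
e_x(y^{t-1})=\frac{K}{k\gamma}-J-\frac K\gamma\sum_i\pi_i ,
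\end{align}
where the $\pi_i$ are the weights of the following items assigned to $x$: ordinary levels, unselected packets of banks $s\ge t$, and individual levels of banks $s<t$. By \eqref{eq:count}, there are at most $k^n$ items. Each nonzero $\pi_i$ is a monomial of degree at most $n$, multiplied in the last case by $1\pm\delta_{s,j}$. Since $\gamma=2^b\omega\mu$, where $b\le kn$ and $\mu$ is a product of $t-1$ positive entries of $L$, both $K/\gamma$ and $K/(k\gamma)$ are monomials of degree at most $kn$. Expanding gives at most $1+J+k^n(1+H_{t-1})\le H_t$ signed monomials, of degree at most $kn+n+2kn(t-1)\le2knt$. This proves the claim.

There are $d\le(4kn^2+1)^{kl+5}$ monomials of degree at most $2kn^2$, and
\begin{align}
d\log_2(2JH_n+1)=O(n^{2kl+12}),
\end{align}
which is less than $J$ for large $n$. Take $\delta_{t,1},\ldots,\delta_{t,J}\in\sE_t\cup\{0\}\subset(-1,1)$ from Lemma~\ref{lm:basis}.

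\emph{Exact balance.} Given $y^{t-1}$ and $x\ge2$, write $e_x(y^{t-1})=\sum_j\sigma_j\delta_{t,j}$ with $\sigma_j\in\{-1,0,1\}$. In a fraction $(1+\sigma_j)/2$ of the selected packets, let $(x,j,+)$ send $x$ and $(x,j,-)$ send $1$. In the rest, do the opposite. This is possible because the number of selected packets is even. As these packets have equal weights, their true contribution to the load of $x$ is
\begin{align}
\frac\gamma K\sum_{j=1}^J(1+\sigma_j\delta_{t,j})=\frac{\gamma J}K+\frac1k-\ell_x .
\end{align}
The load of every $x\ge2$ is therefore exactly $1/k$. The loads sum to one, so the same holds for $x=1$. Step $t$ is balanced, and the induction is complete.
\end{proof}

\subsection{Necessity}
The matching lower bound comes from following a single level. It adapts to feedback the usual converse for the R\'enyi divergence of order $\infty$, e.g.\ \cite[Lemma 3.2]{pb}. We also show that the construction cannot in general do without either feedback or unequal level probabilities.

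\begin{theorem}\label{th:nece}
Suppose that the channel satisfies (C1)--(C3) and that an encoder depending on the source only through $V$ attains $I(W;Y^n)=nC$. Then:
\begin{enumerate}
\item every level has probability at most $1/(k\Lambda^{n-1})$, and hence $M_n\ge k\Lambda^{n-1}$;
\item if the encoder does not use feedback, $V$ has at least $k^n$ levels;
\item if $V$ is uniform and the channel is $k$-ary symmetric with transcendental $q$, the number of levels is a multiple of $k^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a level $v$. By (C3), we can choose $y_1,\ldots,y_{n-1}$ in turn so that $v$ never suffers a miss. Its weight is then $P_V(v)\Lambda^{n-1}$. This weight is part of a load at step $n$, so it is at most $1/k$ by Lemma~\ref{lm:balance}.

Without feedback, $Y^n$ is the output of the $n$-fold product channel, whose rows are linearly independent by (C1). Lemma~\ref{lm:balance} then forces $X^n$, which is a function of $V$, to be uniform on $\sX^n$.

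For the last claim, let $V$ have $S$ levels and fix $y^n$. Lemma~\ref{lm:balance} gives
\begin{align}
\sum_vq^{n-j_v}\Big(\frac{1-q}{k-1}\Big)^{j_v}=\frac S{k^n},
\end{align}
where $j_v$ is the number of steps at which the letter sent by $v$ differs from the output. Since $q$ is transcendental, this is an identity of polynomials in $q$. At $q=1$, its left side is an integer.
\end{proof}

Theorems~\ref{th:suff} and~\ref{th:nece} together give, under (C1)--(C3),
\begin{align}
M_n=(1+O(e^{-c_0n}))\,k\Lambda^{n-1}. \label{eq:main}
\end{align}
This is \eqref{eq:headline} for the $k$-ary symmetric channel. For the $k$-ary erasure channel, $M_n=k^n$ exactly. Because the lower bound applies to each level separately, the least possible entropy of $V$ is also determined: it is $\log(k\Lambda^{n-1})+O(e^{-c_0n})$.

\section{Minimum resolution for information maximization-distortion minimization}
In this section the channel is a BSC with crossover probability $p\in(0,1/2)$, and $\E[W^2]<\infty$. Write
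\begin{align}
\alpha\deq2p,\qquad\beta\deq2(1-p)=2-\alpha ,
\end{align}
so that \eqref{eq:main} reads $M_n\sim2\beta^{n-1}$. We first express $\widetilde M_n$ as the size of an orbit. Define two \emph{moves} on $(0,1]$ by
\begin{align}
f_1(h)\deq\frac h\beta,\qquad f_2(h)\deq\begin{cases}h/\alpha,&h\le\alpha,\\ (2-h)/\beta,&h>\alpha .\end{cases}
\end{align}
Let $\sH_n$ be the set of points reachable from $1$ in at most $n-1$ moves.

\begin{lemma}\label{lm:orbit}
$\widetilde M_n=2|\sH_n|$.
\end{lemma}
\begin{proof}
The greedy encoders are those that split every posterior at its median, up to null sets and the labeling of the halves. This is the BSC case of \cite[Theorem 3]{xu}, and it can be seen directly. Given a history, let the two equally likely inputs have conditional source means $m_1$ and $m_2$. The next output reduces the conditional MMSE by $(1-2p)^2(m_1-m_2)^2/4$, and only the median split maximizes $|m_1-m_2|$. Exchanging the labels only exchanges the two possible next posteriors, so it does not affect the set of medians.

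Pass to the uniform variable $F_W(W)$. The output $y$ changes its posterior CDF from $F$ to $G_y\circ F$. Here $G_1$ is continuous, with $G_1(0)=0$, slope $\beta$ on $[0,1/2]$ and slope $\alpha$ on $[1/2,1]$, and $G_2(u)=1-G_1(1-u)$. The medians used in $n$ steps are therefore
\begin{align}
G_{y_1}^{-1}\circ\cdots\circ G_{y_s}^{-1}(1/2),\qquad 0\le s\le n-1 .
\end{align}
They cut $[0,1]$ into intervals. The encoder treats all points of one interval alike, and it separates any two intervals after some history. Its resolution is thus the number of distinct medians plus one.

The set of medians contains $1/2$ and is symmetric about it. In the coordinate $h=2\min\{u,1-u\}$, the two points $G_1^{-1}(u)$ and $G_2^{-1}(u)$ become $f_1(h)$ and $f_2(h)$ in some order. Hence there are $2|\sH_n|-1$ medians.
\end{proof}

Call a move $h\mapsto(2-h)/\beta$ a \emph{crossing}. Every crossing lands in $[1/\beta,1)$, and both moves take $1$ to $h_0\deq1/\beta$. An \emph{excursion} is a sequence of moves that starts at some $h\in[1/\beta,1)$ and ends with its first crossing. Its \emph{type} is the number $a\ge0$ of moves $f_1$ in it.

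The moves before the crossing are multiplications, so they commute. The number of divisions by $\alpha$ must be the unique integer $b=b(h,a)\ge0$ with
\begin{align}
\alpha<h\beta^{-a}\alpha^{-b}\le1 , \label{eq:b}
\end{align}
and this integer is nondecreasing in $a$. All excursions of type $a$ from $h$ therefore have length $a+b+1$ and end at
\begin{align}
\frac2\beta-\beta^{-a-1}\alpha^{-b}h . \label{eq:end}
\end{align}
Every type occurs, since we can apply $f_1$ exactly $a$ times and then apply $f_2$ until it crosses.

For $j\ge1$, let $\tau_j$ be the positive root of $z^{-1}+\cdots+z^{-j}=1$. These numbers increase to $2$, with $\tau_1=1$, $\tau_2=1.618\ldots$ and $\tau_3=1.839\ldots$. Let $m\ge1$ be the integer with $\tau_m\le\beta<\tau_{m+1}$. Summing the geometric series shows that this condition is equivalent to
\begin{align}
\beta^{-(m+1)}<\alpha\le\beta^{-m}, \label{eq:m}
\end{align}
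with equality on the right exactly when $\beta=\tau_m$. Put $d_j(a)\deq a+\lfloor a/j\rfloor+1$. Let $R_j(s)$ be the number of finite, possibly empty, sequences $(a_1,a_2,\ldots)$ of nonnegative integers with $\sum_id_j(a_i)\le s$.

\begin{lemma}\label{lm:length}
An excursion of type $a$ has length at least $d_{m+1}(a)$. If $\beta\ne\tau_m$, its length is at most $d_m(a)$. Moreover, $R_j(s)=\Theta(\tau_{j+1}^s)$ for each fixed $j\ge1$.
\end{lemma}
\begin{proof}
From \eqref{eq:b}, \eqref{eq:m} and $h<1$, we get $\beta^{-a}>\alpha^{b+1}>\beta^{-(m+1)(b+1)}$. Thus $b\ge\lfloor a/(m+1)\rfloor$. If $\beta\ne\tau_m$ and $b\ge1$, then $h\ge1/\beta$ gives $\beta^{-a-1}\le\alpha^b<\beta^{-mb}$. Thus $b\le\lfloor a/m\rfloor$, which also holds when $b=0$.

As $a$ varies, $d_j(a)$ runs once through the positive integers not divisible by $j+1$. For $z=\tau_{j+1}$, it follows that
\begin{align}
\sum_{a\ge0}z^{-d_j(a)}=\frac{z^{-1}+\cdots+z^{-j}}{1-z^{-(j+1)}}=1 .
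\end{align}
Consider the renewal process with steps $d_j(a)$ of probability $z^{-d_j(a)}$. The probability that it visits $s$ is $z^{-s}$ times the number of sequences with $\sum_id_j(a_i)=s$. The step has finite mean and can equal $1$, so by the renewal theorem this probability tends to the reciprocal of the mean. Summing the counts gives the last claim.
\end{proof}

Different sequences of types may still lead to the same point. The next lemma limits this under an arithmetic condition on $\beta$. For successive excursions of types $a_1,\ldots,a_i$ from $h_0$, write $h_1,\ldots,h_i$ for their endpoints, and set
\begin{align}
\rho_0\deq1,\qquad\rho_j\deq-\beta^{a_j+1}\alpha^{b(h_{j-1},a_j)}\rho_{j-1}.
\end{align}

\begin{lemma}\label{lm:decode}
If $1/\beta$ is not an algebraic integer, the two numbers $h_i$ and $\rho_i$ determine $i$ and $(a_1,\ldots,a_i)$.
\end{lemma}
\begin{proof}
The field $\mathbb Q(\beta)$ has a non-Archimedean valuation $\ord$ with $\ord\beta>0$. If $\beta$ is transcendental, take the order of vanishing of a rational function of $\beta$ at zero. If $\beta$ is algebraic, take the valuation at a prime ideal at which $1/\beta$ is not integral. In both cases $\ord\alpha=\ord(2-\beta)\ge0$, so $\ord\rho_j$ is strictly increasing in $j$.

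By \eqref{eq:end}, $\rho_jh_j=\rho_{j-1}h_{j-1}+2\rho_j/\beta$. Summing over $j$ gives
\begin{align}
\rho_1+\cdots+\rho_i=\frac{\beta\rho_ih_i-1}2 ,
\end{align}
so this sum is known. Suppose that $a_1,\ldots,a_{j-1}$ have been recovered. Then we also know $h_{j-1}$, $\rho_{j-1}$ and the tail $Z=\rho_j+\cdots+\rho_i$. The terms of $Z$ have distinct valuations, so $Z=0$ exactly when no excursion remains. Otherwise $\ord Z=\ord\rho_j$, and
\begin{align}
\ord Z-\ord\rho_{j-1}=(a_j+1)\ord\beta+b(h_{j-1},a_j)\ord\alpha .
\end{align}
The right side is strictly increasing in $a_j$, and hence determines it.
\end{proof}

With Lemmas~\ref{lm:orbit}--\ref{lm:decode}, we can compare the two problems.

\begin{theorem}\label{th:pm}
Consider a BSC with $0<p<1/2$ and a continuous source with finite variance. Let $\beta=2(1-p)$ and $\tau_m\le\beta<\tau_{m+1}$.
\begin{enumerate}
\item For every such $p$, $\widetilde M_n=O(\tau_{m+2}^n)$.
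\item If $1/\beta$ is not an algebraic integer, in particular if $p$ is rational or transcendental, then $\widetilde M_n=\Omega(n^{-2}\tau_{m+1}^n)$. Hence $\widetilde M_n/M_n$ grows exponentially.
\item If $\beta=\tau_m$, that is, $2p(2-2p)^m=1$ with $m\ge2$, then $\widetilde M_n=\Theta(\beta^n)$. Hence $\widetilde M_n/M_n$ is bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
Every point of $\sH_n$ other than $1$ is reached from $h_0$ in at most $n-2$ moves. These moves form a sequence of excursions followed by some number $s$ of moves without a crossing. The endpoint is determined by the types of the excursions, by $s$, and by the number of moves $f_1$ among the last $s$. By Lemma~\ref{lm:length},
\begin{align}
|\sH_n|\le1+\sum_{s=0}^{n-2}(s+1)R_{m+1}(n-2-s)=O(\tau_{m+2}^n).
\end{align}
With Lemma~\ref{lm:orbit}, this proves the first claim.

For the second, note that $1/\tau_m$ is an algebraic integer, so $\beta\ne\tau_m$. By Lemma~\ref{lm:length}, each sequence counted by $R_m(n-2)$ takes at most $n-2$ moves from $h_0$, and so ends in $\sH_n$. Its final $\rho_i$ has the form $\pm\beta^a\alpha^b$ with $0\le a,b<n$, which leaves at most $2n^2$ values. Lemma~\ref{lm:decode} gives
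\begin{align}
|\sH_n|\ge\frac{R_m(n-2)}{2n^2}=\Omega(n^{-2}\tau_{m+1}^n).
\end{align}
The ratio to $M_n\sim2\beta^{n-1}$ grows exponentially because $\beta<\tau_{m+1}$. The hypothesis holds for rational $p$ because $1/\beta$ is then a rational number in $(1/2,1)$, and it is immediate for transcendental $p$.

For the third claim, we bound algebraic conjugates, as is classical for Pisot numbers \cite{garsia}. By \cite{brauer}, the polynomial $z^m-z^{m-1}-\cdots-1$ is irreducible, and its roots $\beta_2,\ldots,\beta_m$ other than $\beta$ lie in the open unit disc. Its constant term gives $\prod_{j=2}^m|\beta_j|=1/\beta$. Both $1/\beta$ and $1/\alpha=\beta^m$ belong to $\mathbb Z[\beta]$, so $\sH_n\subset\mathbb Z[\beta]$.

Let $h^{(j)}$ be the image of $h$ under the embedding $\beta\mapsto\beta_j$. A move replaces $h^{(j)}$ by $h^{(j)}/\beta_j$, $\beta_j^mh^{(j)}$ or $(2-h^{(j)})/\beta_j$. Each of these has modulus at most $(2+|h^{(j)}|)/|\beta_j|$. Iterating, we find a constant $A\ge1$ such that every $h\in\sH_n$ satisfies
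\begin{align}
|h|\le1,\qquad|h^{(j)}|\le A|\beta_j|^{-n},\quad j=2,\ldots,m . \label{eq:box}
\end{align}
The real embeddings, together with one embedding from each complex conjugate pair, map $\mathbb Z[\beta]$ bijectively onto a lattice in $\R^m$. The region \eqref{eq:box} is a product of intervals and discs with radii at least one, so the number of lattice points in it is at most a constant times its volume. The volume is $O(\prod_j|\beta_j|^{-n})=O(\beta^n)$. Thus $\widetilde M_n=O(\beta^n)$, while $\widetilde M_n\ge M_n\ge2\beta^{n-1}$ by Theorem~\ref{th:nece}.
\end{proof}

For example, at $p=0.4$ information maximization needs about $2\cdot1.2^{n-1}$ levels, while adding distortion minimization needs $\Omega(1.618^n)$. At $p=(3-\sqrt5)/4=0.1909\ldots$, both problems need $\Theta(\tau_2^n)$ levels. At the nearby value $p=0.19$, the first needs about $2\cdot1.62^{n-1}$ and the second needs $\Omega(1.839^n)$. Theorem~\ref{th:pm} does not determine the exact growth rate in its second case, and it gives only an upper bound for the remaining algebraic values of $p$.

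\end{document}
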